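# What CALCS Certifies: Sharp Mean and Tail Bounds for the Longest Common Subsequence of a Sampled Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

CALCS is a continuous surrogate for the longest common subsequence (LCS), proposed as an alternative to policy-gradient training. Policy gradient optimizes the LCS of a *sampled* sequence, so we ask what a given CALCS score implies about that random variable. For any reference of length $m$ and any independent token distributions, we prove that the sampled LCS reaches $\ell$ with probability at most $e$ times the probability that the smallest eigenvalue of a complex Wishart matrix lies below the CALCS score. For every $m$, $\ell$ and bound on the score, this is optimal up to the factor $e$. We also determine the exact range of the mean: if the normalized score is $\sigma$, the expected ROUGE-L recall lies between $\sigma^2$ and $2\sqrt\sigma-\sigma$, and every such value can be approached. For autoregressive sampling, the upper bounds hold with the score doubled, and the factor two is optimal. The upper bounds all follow from one comparison with exponential first-passage percolation.

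## 1 Introduction

Text generation models are usually trained on token-level likelihood and judged by sequence-level metrics. One response to this mismatch is to sample a hypothesis and raise its expected score by policy gradient (Ranzato et al., 2016). Another is to replace the metric with a continuous function of the token probabilities. For the LCS, which underlies ROUGE-L (Lin and Och, 2004), Yavuz et al. (2018) introduced such a function, CALCS, by putting a probability in place of each equality test in the dynamic program.

Their analysis compares CALCS with the LCS of the greedy hypothesis and is aimed at nearly one-hot distributions. It does not relate CALCS to the sampled reward. For $n$-gram metrics this relation is understood: with a fixed reference, soft match counts are within a constant factor of expected hard counts (Zouhar et al., 2026). The LCS is harder because the alignment is chosen after the sample is seen. Even for two uniformly random words, its growth rate is unknown (Chvátal and Sankoff, 1975).

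In this paper, we show that the worst case over all references and distributions can nevertheless be identified. Let $S$ be the CALCS score and $L$ the LCS of the reference with independently sampled tokens. We prove
$$\mathbb P(L\ge \ell)\le e\,F_{m,\ell}(S),\qquad \frac{S^2}{m}\le \mathbb E L\le 2\sqrt{mS}-S .$$
Here $F_{m,\ell}$ is the distribution function of the smallest eigenvalue of $HH^*$, for an $(m-\ell+1)\times m$ standard complex Gaussian matrix $H$. The bounds have no error terms and do not depend on the vocabulary or the hypothesis length.

The analysis also suggests a change to the surrogate. Moving the maximum in the CALCS recursion outside the average gives a score $U$ that costs the same to compute and satisfies the same upper bounds, but never exceeds $\mathbb EL$. Finally, we extend the upper bounds to autoregressive sampling and construct instances showing that the results are tight.

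## 2 Soft and Sampled Longest Common Subsequence

Consider a reference $\mathbf y=(y_1,\dots,y_m)$ and a random hypothesis $\mathbf Z=(Z_1,\dots,Z_k)$ over a finite vocabulary. Let $p_j$ be the conditional distribution of $Z_j$ given $Z_1,\dots,Z_{j-1}$, and write $p_{i,j}=p_j(y_i)$. Let $r_{i,j}$ be the LCS length of $(y_1,\dots,y_i)$ and $(Z_1,\dots,Z_j)$, and put $L=r_{m,k}$. Then $L/m$ is the ROUGE-L recall.

We call this general setting *autoregressive sampling*. When the $p_j$ are deterministic, we speak of *independent sampling*. The latter covers non-autoregressive models, and also drawing one token from each of the distributions produced during greedy decoding.

### 2.1 CALCS and an Online Variant

**Definition 1.** *With all entries zero when $i=0$ or $j=0$, let*
$$s_{i,j}=p_{i,j}(s_{i-1,j-1}+1)+(1-p_{i,j})\max(s_{i-1,j},s_{i,j-1}),\tag{1}$$
$$u_{i,j}=\max\bigl(u_{i-1,j},\;p_{i,j}(u_{i-1,j-1}+1)+(1-p_{i,j})u_{i,j-1}\bigr).\tag{2}$$
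*The CALCS score is $S=s_{m,k}$, and the online score is $U=u_{m,k}$.*

Both scores equal the LCS on one-hot inputs. Under autoregressive sampling, both are random. Under independent sampling, Eq. 2 is the Bellman equation of a guessing game. The tokens are revealed from last to first. Before each is revealed, a player points at a reference position, moving only leftwards. A correct guess earns a point and uses up that position.

From Yavuz et al. (2018) we use only their Lemma 1, which says that the increments of $s_{i,j}$ in either index lie in $[0,1]$. The table $u$ has a similar property.

**Lemma 1.** *[Increments] For all $i,j\ge1$, we have $0\le u_{i,j}-u_{i-1,j}\le1$ and*
$$u_{i,j}-u_{i,j-1}\ \ge\ p_{i,j}\bigl(1-(u_{i,j-1}-u_{i-1,j-1})\bigr)\ \ge\ 0.\tag{3}$$

*Proof.* See Appendix A. □

The lower bound on the mean needs only induction.

**Lemma 2.** *We always have $S^2/m\le U\le S$. Under independent sampling, $U\le\mathbb EL$.*

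*Proof.* Write $p=p_{i,j}$. The number $s_{i,j}$ is at least $s_{i-1,j}$, and at least $p(s_{i-1,j-1}+1)+(1-p)s_{i,j-1}$. Hence $u\le s$ by induction. Under independent sampling, the table $\mathbb E r_{i,j}$ satisfies the same two inequalities, as one sees by conditioning on whether $Z_j=y_i$. Hence $u\le\mathbb Er$.

Next we show by induction that $u_{i,j}\ge2\beta s_{i,j}-\beta^2i$ for every real $\beta$. This is clear on the boundary.

CASE 1: $s_{i,j-1}\ge s_{i-1,j}$. The second argument of the maximum in Eq. 2 gives
$$u_{i,j}\ge 2\beta(s_{i,j}-p)-\beta^2i+p\beta^2+p=2\beta s_{i,j}-\beta^2i+p(1-\beta)^2 .$$

CASE 2: $s_{i,j-1}<s_{i-1,j}$. By Eq. 2 and Lemma 1, $u_{i,j}$ is at least $u_{i-1,j-1}+p$ and at least $u_{i-1,j}$. Averaging with weights $p$ and $1-p$ gives
$$u_{i,j}\ge2\beta(s_{i,j}-p)-\beta^2(i-1)+p^2=2\beta s_{i,j}-\beta^2i+(\beta-p)^2 .$$

Taking $\beta=S/m$ completes the proof. □

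### 2.2 An Exponential Comparison Model

Consider the directed graph with vertices $(i,\ell)$, $0\le\ell\le i\le m$. A *skip edge* $(i-1,\ell)\to(i,\ell)$ is free. A *match edge* $(i-1,\ell-1)\to(i,\ell)$ costs $W_{i,\ell}$, where the weights are independent exponentials of mean one. The least cost of a path from $(0,0)$ to $(m,\ell)$ is
$$T_{m,\ell}=\min_{1\le i_1<\dots<i_\ell\le m}\ \sum_{a=1}^{\ell}W_{i_a,a},\qquad T_{m,0}=0 .$$
This is nondecreasing in $\ell$. Substituting $j_a=i_a-a+1$ identifies it with the first-passage time $f_{\ell,m-\ell+1}$ of O'Connell and Ortmann (2015). We use two results stated in their Section 1. They go back to Draief et al. (2005) and O'Connell (1999), respectively.

**Fact 1.** *For $1\le\ell\le m$ and $n=m-\ell+1$, the variable $T_{m,\ell}$ has the law of $\lambda_1$ under the density on $0<\lambda_1<\dots<\lambda_n$ proportional to*
$$\prod_{a<b}(\lambda_b-\lambda_a)^2\prod_a\lambda_a^{\ell-1}e^{-\lambda_a}.\tag{4}$$

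Eq. 4 is the eigenvalue density of $HH^*$, so $F_{m,\ell}(x)=\mathbb P(T_{m,\ell}\le x)$.

**Fact 2.** *For $0<\rho<1$, the ratio $T_{m,\lfloor\rho m\rfloor}/m$ converges in probability to $\tau(\rho)=(1-\sqrt{1-\rho})^2$ as $m\to\infty$.*

On $[0,1]$, the inverse of $\tau$ is the function
$$\psi(\sigma)=\inf_{t>0}\Bigl(t\sigma+\frac1{1+t}\Bigr)=\begin{cases}2\sqrt\sigma-\sigma&\text{if }0\le\sigma\le1,\\ 1&\text{if }\sigma>1.\end{cases}\tag{5}$$

**Lemma 3.** *(a) For $1\le \ell\le m$ and $x>0$, there is $h>x$ with $\mathbb E(h-T_{m,\ell})_+\le e\,(h-x)F_{m,\ell}(x)$.*

*(b) For $t>0$, we have $\mathbb E\max_{0\le\ell\le m}(\ell-tT_{m,\ell})\le m/(1+t)$.*

*Proof.* See Appendix B. □

## 3 Bounding the Sampled LCS

The sampled LCS lives on a grid with arbitrary probabilities, whose cells are dependent within each column. In this section, we use the online score to measure time on that grid. We then show that, in this time, matches accumulate no faster than in the exponential model, in the sense of a convex comparison.

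### 3.1 Clocks

**Definition 2.** *A clock is a nonnegative array $c_{i,j}$, $0\le i\le m$, $0\le j\le k$, that is nondecreasing in both indices, whose column $j$ is determined by $Z_1,\dots,Z_{j-1}$, and that satisfies*
$$c_{i-1,j}-c_{i-1,j-1}\ \ge\ p_{i,j}\bigl(1-(c_{i,j}-c_{i-1,j})\bigr)\tag{6}$$
*for all $i,j\ge1$. Its final reading is $C=c_{m,k}$.*

**Lemma 4.** *(a) Under independent sampling, the instance obtained by reversing both $\mathbf y$ and $\mathbf Z$ has a clock with $C=U$.*

*(b) Under autoregressive sampling, there is a clock with $C=2U$.*

*Proof.* (a) Take $c_{i,j}=U-u_{m-i,k-j}$, where $u$ is the table of the original instance. This array is deterministic, and it is nonnegative and nondecreasing by Lemma 1. For the reversed instance, Eq. 6 at $(i,j)$ is exactly Eq. 3 at $(m+1-i,k+1-j)$.

(b) Put $u_{m+1,j}=u_{m,j}$ and take $c_{i,j}=u_{i,j}+u_{i+1,j}$. Column $j$ depends only on $p_1,\dots,p_j$, so only Eq. 6 needs checking. Let $\Delta_i=u_{i,j}-u_{i,j-1}\ge0$ and $\delta=u_{i,j-1}-u_{i-1,j-1}$. Then
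$$c_{i,j}-c_{i-1,j}=u_{i+1,j}-u_{i-1,j}\ge\delta-\Delta_{i-1}.$$
The right side of Eq. 6 is therefore at most $p_{i,j}(1-\delta)+\Delta_{i-1}$. By Eq. 3 this is at most $\Delta_i+\Delta_{i-1}$, which is the left side. □

### 3.2 Bounding a Single Decoding Step

One token may match many reference positions at once. The next lemma allows arbitrary dependence between these matches.

**Lemma 5.** *Let $A$ be a finite set of positive integers, and for real constants $b_0$ and $b_i$ let*
$$f(x)=\max\bigl(b_0,\ \max_{i\in A}(b_i-x_i)\bigr).$$
*Let $(X_i)_{i\in A}$ be independent exponentials of mean one. Let $(\xi_i)_{i\in A}$ be a random $0$–$1$ vector, independent of $X$, with means $\pi_i$. Given $d_i\ge0$, put $\mu_i=(1-d_i)_+$ and $Y_i=(1-\xi_i)X_i+\xi_id_i$. Then*
$$\mathbb Ef(Y)\le\mathbb Ef\bigl((X_i-\pi_i\mu_i)_{i\in A}\bigr).$$

*Proof.* Let $X_i'=(1-\xi_i\mu_i)X_i$. Condition on $\xi$ and on those $X_i$ with $\xi_i=0$. Since $1-\mu_i\le d_i$, the conditional mean of $X'$ is at most $Y$ in every coordinate. The function $f$ is convex and nonincreasing, so Jensen's inequality gives $\mathbb Ef(Y)\le\mathbb Ef(X')$.

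Put $D_i=b_i-f(X)$, and note that $D_i\le X_i$. Hence
$$b_i-X_i'-f(X)=D_i-(1-\xi_i\mu_i)X_i\le\xi_i\mu_iD_i ,$$
and so
$$f(X')\le f(X)+\sum_i\xi_i\mu_i(D_i)_+.\tag{7}$$

Let $M_i$ be the maximum of the terms of $f(X)$ other than $b_i-X_i$, and let $B_i$ be the event $b_i-X_i>M_i$. We have $D_i=\min(X_i,b_i-M_i)$. Since $X_i$ is exponential and independent of $M_i$,
$$\mathbb E[(D_i)_+\mid M_i]=1-e^{-(b_i-M_i)_+}=\mathbb P(B_i\mid M_i).$$
Taking expectations in Eq. 7, we obtain
$$\mathbb Ef(X')\le\mathbb E\Bigl[f(X)+\sum_i\pi_i\mu_i\mathbf 1_{B_i}\Bigr].$$
The events $B_i$ are disjoint. The bracket equals $b_i-X_i+\pi_i\mu_i$ on $B_i$, and equals $f(X)$ outside their union. In both cases it is at most $f((X_i-\pi_i\mu_i)_i)$. □

### 3.3 Bounding the Whole Sequence

**Theorem 1.** *[Comparison] Let $C$ be the final reading of a clock. For every $g:\{0,\dots,m\}\to\mathbb R$ with $g(0)=0$,*
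$$\mathbb E\bigl(g(L)-C\bigr)_+\le\mathbb E\max_{0\le\ell\le m}\bigl(g(\ell)-T_{m,\ell}\bigr).$$

*Proof.* Take the weights $W$ independent of $\mathbf Z$. We interpolate between the two sides by using sampled tokens up to step $j$ and exponential weights afterwards.

Call a vertex $(i,\ell)$ *open* at step $j$ if $\ell>r_{i,j}$. For an open vertex, let $G_j(i,\ell)$ be the maximum of $g(\ell')$ minus the path cost, over all paths from $(i,\ell)$ to some $(m,\ell')$ that use only open vertices. Such a path exists, because a match edge from an open vertex leads to an open vertex. The open set shrinks with $j$, so $G_j\le G_{j-1}$ wherever $G_j$ is defined.

Call row $i\ge1$ *active* at step $j$ if $r_{i,j}=r_{i-1,j}$. Its *active edge* is the match edge from $(i-1,r_{i,j})$, which is not open, to $(i,r_{i,j}+1)$, which is open. Define
$$\Phi_j=\max\Bigl\{0,\ \ g(r_{m,j})-c_{m,j},\ \ \max_{i\text{ active at }j}\bigl[G_j(i,r_{i,j}+1)-W_{i,r_{i,j}+1}-c_{i-1,j}\bigr]\Bigr\}.\tag{8}$$
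Clearly $\Phi_k\ge(g(L)-C)_+$. Since $r_{i,0}=0$ and $c\ge0$, we also have $\Phi_0\le\max_\ell(g(\ell)-T_{m,\ell})$. It remains to prove $\mathbb E\Phi_j\le\mathbb E\Phi_{j-1}$.

Condition on $Z_1,\dots,Z_{j-1}$. This fixes $p_j$, columns $j-1$ and $j$ of the clock, and the set $A$ of rows active at step $j-1$. Condition also on all weights except those of the active edges at step $j-1$. Call these remaining weights $X_i$, $i\in A$. No path of open vertices uses an active edge, so $G_{j-1}$ is now fixed. We apply Lemma 5 with
$$b_0=\bigl(g(r_{m,j-1})-c_{m,j}\bigr)_+,\qquad b_i=G_{j-1}(i,r_{i,j-1}+1)-c_{i-1,j},$$
$$d_i=c_{i,j}-c_{i-1,j},\qquad \xi_i=\mathbf 1[Z_j=y_i],\qquad\pi_i=p_{i,j}.$$
Eq. 6 and monotonicity give $c_{i-1,j}-c_{i-1,j-1}\ge\pi_i\mu_i$ and $c_{m,j}\ge c_{m,j-1}$. Hence $\Phi_{j-1}\ge f((X_i-\pi_i\mu_i)_i)$. By Lemma 5, it suffices to show $\Phi_j\le f(Y)$.

We first record what happens when an entry of $r$ grows. Suppose $r_{i,j}=r_{i,j-1}+1=\ell$. A longest common subsequence must then match $Z_j$ with some $y_a$, $a\le i$. Thus $\xi_a=1$ and
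$$\ell-1\le r_{a-1,j-1}\le r_{a,j-1}\le\dots\le r_{i,j-1}=\ell-1.$$
So $a\in A$, and the skip path from $(a,\ell)$ to $(i,\ell)$ is open at step $j-1$. Since $c_{a,j}\le c_{i,j}$, we get
$$G_{j-1}(i,\ell)-c_{i,j}\le G_{j-1}(a,\ell)-c_{a,j}=b_a-d_a\le f(Y).\tag{9}$$

Now consider the terms of Eq. 8. The first is at most $b_0$, and so is the second if $r_{m,j}=r_{m,j-1}$. Otherwise the second is bounded by Eq. 9 with $i=m$, because $G_{j-1}(m,\ell)=g(\ell)$. For the remaining terms, let $i$ be active at step $j$ and put $\ell=r_{i-1,j}=r_{i,j}$.

CASE 1: $r_{i-1,j-1}=\ell$. Then $r_{i,j-1}=\ell$ by monotonicity, so $i\in A$ and its active edge is unchanged. Moreover $\xi_i=0$, since otherwise $r_{i,j}=\ell+1$. As $G_j\le G_{j-1}$, the term is at most $b_i-X_i=b_i-Y_i\le f(Y)$.

CASE 2: $r_{i-1,j-1}=\ell-1$. Then $(i-1,\ell)$ is open at step $j-1$. Prepending its match edge to an optimal path for $G_j(i,\ell+1)$ gives
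$$G_j(i,\ell+1)-W_{i,\ell+1}\le G_{j-1}(i-1,\ell).$$
By Eq. 9 for row $i-1$, the term is at most $f(Y)$.

Hence $\Phi_j\le f(Y)$, which proves the theorem. □

### 3.4 Mean and Tail Bounds

**Theorem 2.** *Let $1\le\ell\le m$.*

*(a) Under independent sampling,*
$$\mathbb P(L\ge\ell)\le e\,F_{m,\ell}(U)\le e\,F_{m,\ell}(S),\tag{10}$$
$$\Bigl(\frac Sm\Bigr)^2\le\frac Um\le\frac{\mathbb EL}m\le\psi\Bigl(\frac Um\Bigr)\le\psi\Bigl(\frac Sm\Bigr).\tag{11}$$

*(b) Under autoregressive sampling, for every $x>0$,*
$$\mathbb P(L\ge\ell,\ S\le x)\le e\,F_{m,\ell}(2x),\qquad\frac{\mathbb EL}m\le\psi\Bigl(\frac{2\,\mathbb ES}m\Bigr).\tag{12}$$
*The same holds with $U$ in place of $S$.*

*Proof.* Consider any clock. Given $x>0$, take $h$ from Lemma 3(a) and apply Theorem 1 with $g(a)=h\mathbf 1[a\ge\ell]$. This gives
$$(h-x)\,\mathbb P(L\ge\ell,\ C\le x)\le\mathbb E(h-T_{m,\ell})_+\le e\,(h-x)F_{m,\ell}(x).$$
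Next apply Theorem 1 with $g(a)=a/t$. By Lemma 3(b), $\mathbb EL\le t\,\mathbb EC+m/(1+t)$ for all $t>0$. By Eq. 5, $\mathbb EL\le m\,\psi(\mathbb EC/m)$.

Now insert the clocks of Lemma 4, noting that reversing both sequences does not change $L$. For Eq. 10, let $x\downarrow U$. Lemma 2 and the monotonicity of $F_{m,\ell}$ and $\psi$ give the remaining inequalities. □

For $\ell=m$, Eq. 10 says that the whole reference occurs as a subsequence with probability at most $e\,\mathbb P(\mathrm{Poisson}(S)\ge m)$. Uniform tokens give another explicit case.

**Corollary 1.** *If $\mathbf Z$ is a uniformly random word over $q$ letters, then every reference satisfies $\mathbb P(L\ge\ell)\le e\,F_{m,\ell}(k/q)$ and $\mathbb EL\le m\,\psi\bigl(k/(qm)\bigr)$.*

*Proof.* Eq. 2 and Lemma 1 give $u_{i,j}\le\max(u_{i-1,j},\,u_{i,j-1}+1/q)$, so $U\le k/q$. □

## 4 On the Tightness of the Bounds

In the constructions below, any unassigned probability goes to a filler token that does not occur in the reference.

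We will also *concatenate* instances on disjoint vocabularies, by concatenating their references and their lists of distributions. Each of $L$, $S$ and $U$ is additive under this operation. This is clear for $L$. For the two scores, the off-diagonal blocks have $p_{i,j}=0$, so there Eqs. 1 and 2 take the larger of two neighboring entries. By monotonicity, the second diagonal block starts from a constant boundary equal to the score of the first. Both recursions commute with adding a constant.

### 4.1 Tail Probabilities

**Theorem 3.** *Fix $1\le\ell\le m$ and $x>0$. Over all independent-sampling instances with reference length $m$ and $S\le x$,*
$$F_{m,\ell}(x)\le\sup\mathbb P(L\ge\ell)\le e\,F_{m,\ell}(x).$$

*Proof.* The upper bound is Eq. 10. For the lower bound, let the $y_i$ be distinct and let every $p_{i,j}$ equal $\varepsilon=x/(m+k)$, with $k$ large. Eq. 1 gives $s_{i,j}\le\varepsilon+\max(s_{i-1,j},s_{i,j-1})$, so $S\le x$.

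The non-filler tokens of $\mathbf Z$ form a uniformly random word on $m$ letters. As $k\to\infty$, its length converges in total variation to $\mathrm{Poisson}(mx)$. The limiting word can be generated by reading off, in time order, the points in $[0,x]$ of $m$ independent rate-one Poisson processes, one for each $y_i$.

Let $\theta_{i,a}$ be the first time at which processes $1,\dots,i$ contain $a$ points with strictly increasing indices and times. Thus $\theta_{i,0}=0$, and $\theta_{i,a}=\infty$ for $a>i$. For $1\le a\le i$, the time $\theta_{i,a}$ is the smaller of $\theta_{i-1,a}$ and the first point of process $i$ after $\theta_{i-1,a-1}$. The intervals $(\theta_{i-1,a-1},\theta_{i-1,a}]$ are disjoint and independent of process $i$. So the vectors $\theta_{i,\cdot}$ form a Markov chain with the same transitions as
$$T_{i,a}=\min(T_{i-1,a},\ T_{i-1,a-1}+W_{i,a}).$$
Hence $\mathbb P(L\ge\ell)\to\mathbb P(\theta_{m,\ell}\le x)=F_{m,\ell}(x)$. □

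The factor $e$ cannot be replaced by a constant below $2$. Indeed, if $\mathbf Z=\mathbf y$ surely, then $S=L=m$, while $F_{m,m}(m)\to1/2$ by the central limit theorem.

### 4.2 Expected Reward

**Theorem 4.** *Over all independent-sampling instances, the closure of the set of pairs $(S/m,\ \mathbb EL/m)$ is*
$$\{(\sigma,\rho):\ 0\le\sigma\le1,\ \ \sigma^2\le\rho\le2\sqrt\sigma-\sigma\}.$$
*For the pairs $(U/m,\ \mathbb EL/m)$, the same holds with $\sigma^2$ replaced by $\sigma$.*

*Proof.* Eq. 11 gives one inclusion. For the other, fix $0<\sigma<1$.

*Upper boundary.* Use the instance of Theorem 3 with $x=\sigma m$. As $k\to\infty$, $\mathbb EL$ tends to the expected number of $\ell\ge1$ with $T_{m,\ell}\le\sigma m$. By Fact 2 and monotonicity in $\ell$, this number is $(\psi(\sigma)+o(1))m$ as $m\to\infty$. We have $U\le S\le\sigma m$, and $\psi$ is strictly increasing on $[0,1]$. So Eq. 11 forces both $U/m$ and $S/m$ to tend to $\sigma$.

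*Lower boundary.* Let $\mathbf y$ repeat a single token, and take $k=\lfloor\sigma m\rfloor$ and $p_{i,j}=\sigma$. Then $\mathbb EL=\sigma k$. From $s_{i,j}\ge\sigma(s_{i-1,j-1}+1)+(1-\sigma)s_{i-1,j}$, induction gives
$$s_{i,j}\ge\mathbb E\min(\mathrm{Binomial}(i,\sigma),j).$$
Since also $S\le k$, we get $(S/m,\mathbb EL/m)\to(\sigma,\sigma^2)$. By Eq. 11, $(U/m,\mathbb EL/m)\to(\sigma^2,\sigma^2)$. As $\sigma$ varies, these points trace both lower boundaries.

Concatenating suitable numbers of copies of boundary instances gives the points in between. □

In particular, $-m/4\le\mathbb EL-S\le m/2$, and both constants are optimal. A normalized CALCS score of $1/4$ is compatible with any expected recall from $1/16$ to $3/4$.

The upper boundary above uses hypotheses much longer than the reference, whereas Yavuz et al. (2018) train with $k=m$. Theorem 2 still applies in that case, but we know less about its tightness. Take both words uniform over $q$ letters, with $q$ large and then $m$ large. Kiwi et al. (2005) show that the mean LCS is $(2+o(1))m/\sqrt q$, so some fixed reference does at least this well. For that reference, $U\le m/q$ and $S\le2m/q$. Thus, for $k=m$ and small scores, the upper bound in terms of $U$ has the optimal leading constant. The one in terms of $S$ is optimal within a factor $\sqrt2+o(1)$.

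### 4.3 Autoregressive Sampling

**Proposition 1.** *In the bound $\mathbb EL\le m\,\psi(2\,\mathbb ES/m)$, the factor $2$ cannot be reduced.*

*Proof.* Let the $y_i$ be distinct. After producing $y_1,\dots,y_{i-1}$, the sampler emits $y_i$ with probability $\varepsilon$ and the filler otherwise. After $y_m$ it emits only filler. As $k\to\infty$, $\mathbb EL\to m$.

The realized table $p_{i,j}$ is a concatenation of one-row instances. Row $i$ has at most $N_i$ nonzero entries, where $N_i$ is geometric on $\{1,2,\dots\}$ with parameter $\varepsilon$. Therefore
$$\mathbb ES\le m\,\mathbb E\bigl[1-(1-\varepsilon)^{N_1}\bigr]=\frac m{2-\varepsilon}.$$
Since $\psi(\sigma)<1$ for $\sigma<1$, any factor below $2$ fails when $\varepsilon$ is small and $k$ is large. □

## 5 Related Work

**Differentiable Sequence Metrics.** Zhukov and Kretov (2017) derive a differentiable lower bound on expected BLEU. Closest to our question, Zouhar et al. (2026) show that, for a fixed reference and independent tokens, the expected clipped $n$-gram count lies between $1-e^{-1/n}$ and $1$ times a soft count. Their results concern $n$-gram overlap and do not cover ROUGE-L. Theorem 4 shows that CALCS admits no constant-factor guarantee in either direction, and gives the exact replacement.

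**Random Common Subsequences.** Kiwi et al. (2005) prove that the Chvátal–Sankoff constant for $q$ letters is asymptotic to $2/\sqrt q$. Their tail bounds hold for large alphabets, with unspecified constants. For equal lengths, Corollary 1 gives $\mathbb EL\le(2/\sqrt q-1/q)m$ and an explicit tail, for every $q$, every $m$ and every reference. Exact growth rates are known for independent identically distributed cells (Seppäläinen, 1997) and for certain periodic references (Bukh and Cox, 2022). These results rely on homogeneous probabilities, while Theorem 2 allows an arbitrary table. The exponential model and its link to Laguerre eigenvalues are due to the authors cited in Section 2.2. Our contribution is its extremal role. The recursion in the proof of Theorem 3 is a discrete-time form of Hammersley's process (Aldous and Diaconis, 1995).

**Prophet and Comparison Inequalities.** Since $U$ is an online value and $\mathbb EL$ an offline one, the second part of Theorem 4 describes a prophet region. Hill (1983) found the region $x\le y\le2x-x^2$ for selecting one of several independent $[0,1]$-valued variables. Samuels and Steele (1981) study online selection of increasing subsequences, where the player sees each value before deciding. Bentkus (2004) bounds the tails of bounded sums by $e$ times a binomial tail. Our passage from a convex comparison to a tail bound, Lemma 3(a), is the argument used there, which he credits to Pinelis (1999). The proof of Theorem 1 follows the general pattern of Lindeberg's replacement method.

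## 6 Conclusion and Future Work

We determined what a CALCS score implies about the LCS of independently sampled tokens: exactly for the range of the mean, and within a factor $e$ for the worst-case upper tail. The extremal instance spreads its probability thinly and evenly over the reference. The upper bounds extend to autoregressive sampling at the optimal cost of doubling the score.

We have not determined the exact region under the constraint $k=m$, and our lower bounds on $\mathbb EL$ require independence. The online score $U$ has a better worst-case guarantee than CALCS, but whether it trains better models is an empirical question that we have not tested.

## A Proof of Lemma 1

The inequality $u_{i,j}\ge u_{i-1,j}$ and the first inequality in Eq. 3 are immediate from Eq. 2. We prove the rest by induction on $j$.

Assume $u_{i,j-1}\le u_{i-1,j-1}+1$ for all $i$, which holds for $j=1$. This gives the second inequality in Eq. 3, so column $j$ dominates column $j-1$. The second argument of the maximum in Eq. 2 is then at most $u_{i-1,j-1}+1\le u_{i-1,j}+1$. Hence $u_{i,j}\le u_{i-1,j}+1$. □

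## B Proof of Lemma 3

(a) Write $F=F_{m,\ell}$. The density in Eq. 4 is log-concave on its convex domain, so its product with $\mathbf 1[\lambda_1\le x]$ is jointly log-concave in $(\lambda,x)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F$ is log-concave.

The function $F$ is also positive and strictly increasing on $(0,\infty)$. Hence $\log F$ has a supporting line at $x$ with some slope $\kappa>0$. With $h=x+1/\kappa$,
$$\mathbb E(h-T_{m,\ell})_+=\int_0^hF(z)\,dz\le F(x)\int_{-\infty}^he^{\kappa(z-x)}\,dz=e\,(h-x)F(x).$$

(b) Let $Q_m=\mathbb E\max_\ell(\ell-tT_{m,\ell})$. In a graph with $m+m'$ rows, follow an optimal path for the first $m$ rows, and then continue optimally from its endpoint. The later weights are independent of that endpoint, so $Q_{m+m'}\ge Q_m+Q_{m'}$. It follows that $Q_m/m\le\limsup_NQ_N/N$.

Fix an integer $K\ge1$. Monotonicity in $\ell$ gives
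$$\frac1N\max_\ell(\ell-tT_{N,\ell})\le\max_{0\le a<K}\Bigl(\frac{a+1}K-\frac tN\,T_{N,\lfloor aN/K\rfloor}\Bigr).$$
The right side lies in $[0,1]$. By Fact 2 and bounded convergence,
$$\limsup_N\frac{Q_N}N\le\frac1K+\max_{0\le\rho\le1}\bigl(\rho-t\tau(\rho)\bigr).$$
With $v=\sqrt{1-\rho}$, the last expression to be maximized is $1-v^2-t(1-v)^2$. Its maximum is $1/(1+t)$, attained at $v=t/(1+t)$. Letting $K\to\infty$ completes the proof. □
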